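\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Tr{{\rm Tr}\,}
\def\sT{{\sf T}}
\def\normal{{\sf N}}
\def\eps{\varepsilon}
\def\cuR{\mathscr{R}}
\def\cuL{\mathscr{L}}
\def\Rtest{\mathscr{R}_{\rm test}}
\def\hL{\widehat{L}}
\def\hPsi{\widehat{\Psi}}
\def\htheta{\hat{\theta}}
\def\hkappa{\hat{\kappa}}
\def\toe{\rightsquigarrow}

\title{An elementary analysis of ridge regression\\ with real and surrogate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Montanari and Sasoglu determined the high-dimensional test error of ridge regression
fitted to a weighted mixture of real and surrogate data. Their characterization holds with
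exponentially high probability, uniformly in the weight, and was derived from Gordon's Gaussian
comparison inequality. We give a short, self-contained proof whose only probabilistic estimates
are Chernoff bounds for sums of squared Gaussians. It rests on three observations:
$(i)$~Once two coordinates of the parameter are frozen, what remains is a regression on pure noise,
and its optimal value is determined by leverage scores.
$(ii)$~The limiting variational problem has the same optimal value, because one of its variables
is a Lagrange multiplier for the equation satisfied by these scores.
$(iii)$~Optimal values determine test errors and are monotone in the weights, so uniformity needs
no further estimate. The proof also solves the variational problem explicitly. For a positive
penalty, it removes the restrictions on the sample ratios and on the weight.
\end{abstract}

\section{Introduction and overview}

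\subsection{Motivation and formulation}\label{sec:Model}

When samples from a target distribution are scarce, one can add samples from a second source
and give them a weight $\alpha\in[0,1]$ in the training loss. Jain, Montanari and Sasoglu
\cite{JMS} studied how the test error depends on this weight. Their most precise theorem
\cite[Theorem 3]{JMS}, and the only one that calls on advanced tools, concerns the following model.

Index the real data by $j=1$ and the surrogate data by $j=2$. The sample sizes are $n_1=n$ and $n_2=m$, and
\[
y_j=X_j\theta_j+\eps_j\,,\qquad \eps_j\sim\normal(0,\sigma_j^2I_{n_j})\,.
\]
Here $X_j\in\R^{n_j\times d}$ has i.i.d.\ $\normal(0,1)$ entries, and $X_1,X_2,\eps_1,\eps_2$ are independent.
For weights $w=(w_1,w_2)=(1-\alpha,\alpha)$ and a penalty $\lambda\ge0$, the estimator is
\begin{equation}\label{eq:Estimator}
\htheta(\alpha):=\arg\min_{\theta\in\R^d}\big\{\hL(\theta;w)+\lambda\|\theta\|^2\big\}\,,\qquad
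\hL(\theta;w):=\sum_{j}\frac{w_j}{n_j}\|y_j-X_j\theta\|^2\,.
\end{equation}
Its performance is measured by the excess test error $R(\theta):=\|\theta-\theta_1\|^2$.
We let $d\to\infty$ with $n_j/d\to\delta_j\in(0,\infty)$. The quantities $\lambda$, $\sigma_j$,
$r=\|\theta_1\|$, $r_s=\|\theta_2\|$, and the angle $\gamma\in[0,\pi]$ between $\theta_1$ and $\theta_2$ stay fixed.

The theorem says that $R(\htheta(\alpha))$ concentrates, uniformly in $\alpha$, around a number
read off from the minimizer of an implicitly defined function $\cuR$ of three variables.
Our purpose is to prove this from first principles.

\subsection{Summary of results}

\noindent{\bf An elementary proof.} Theorem~\ref{thm:Main} contains all of \cite[Theorem 3]{JMS}.
Its proof, in Appendix~\ref{app:Ridge}, uses the Sherman--Morrison formula, chi-square tail bounds and calculus.
For $\lambda>0$, all the random matrix analysis is in Lemma~\ref{lem:Random}. That lemma deals with one scalar
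random variable, at fixed values of all parameters.

\smallskip
\noindent{\bf An explicit limit.} The minimizer of $\cuR$ is a rational function of the root of
one increasing scalar equation, see Eq.~\eqref{eq:Explicit}. When $\lambda>0$, the resulting formula
holds for all $\delta_1,\delta_2>0$, uniformly over $\alpha\in[0,1]$.

\smallskip
\noindent{\bf The sequence model.} The scaling law proposed in \cite{JMS} is also supported by
matching bounds in a Gaussian sequence model \cite[Theorem 1]{JMS}. As a complement, we shorten the proof
of these bounds (Theorem~\ref{thm:Seq}). We do not revisit the Sobolev and fixed-dimension results of that paper.

\subsection{Related work}

The argument in \cite[Appendix E]{JMS} is the only earlier proof we know of the theorem as stated, and is presented there as an outline.
It writes \eqref{eq:Estimator} as a min-max problem, applies Gordon's inequality \cite{Gor}, and reduces the
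comparison process to a saddle point problem in five variables. For the passage from this problem to the location of
$\htheta$, it refers to the method of \cite{MM}. Uniformity in $\alpha$ then comes from bounds on extreme Wishart
eigenvalues and a Lipschitz estimate. Our proof needs no duality, no comparison process and no
localization of the minimizer. It uses an eigenvalue bound only at $\lambda=0$, and we include the proof of that bound.

Several papers treat related mixtures by expanding the test error into bias and variance, which leads to products of two resolvents.
Pooled least squares is analyzed in \cite{YZWRS} using local laws and free addition, and pooled interpolation and ridge regression
in \cite{SGDBS}. Operator-valued free probability is used in \cite{DFSK} to compute the expected error with random coefficients.
The recent paper \cite{WCMM} gives deterministic equivalents for sources that share one coefficient vector.
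These works allow anisotropic covariates, which we do not. On the other hand, their main statements do not include
exponential concentration uniform in the weight. We never have to estimate a product of resolvents.

The individual devices we use are known. The leverage computation is the standard leave-one-out derivation of the
Marchenko--Pastur equation \cite{MP,SB}, carried out at a negative real argument. Rotating the signal into the first coordinates
is common for Gaussian designs \cite{SC}, and \cite{JMS} splits the parameter in the same way inside the comparison process.
Recovering the test error by adding a small multiple of it to the objective is a tool from the universality literature \cite{HL,MS}.
Lemma~\ref{lem:Rewrite} is a variant of the usual variational treatment of square roots \cite{TAH}, and the passage from pointwise to
uniform convergence of monotone functions is P\'olya's. Our contribution is to combine these so that the theorem reduces to
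two evaluations of the same quantity, Lemmas~\ref{lem:Scalar} and~\ref{lem:Random}.

\section{Pure noise, leverage scores, effective weights}

This section describes the idea informally and is not used in the proofs.
Suppose first that $\theta_1=\theta_2=0$, so that the responses are independent of the design.
The optimal value in \eqref{eq:Estimator} is then a quadratic form in the noise. It is close to its conditional mean, in which
the variance of sample $i$ is discounted by one minus its leverage score. Leaving out sample $i$ shows that, for a sample from source $j$, this discount is
about $1/(1+w_j\kappa/\delta_j)$, where $\kappa$ is the normalized trace of the resolvent. Thus
\[
\min_\theta\big\{\hL(\theta;w)+\lambda\|\theta\|^2\big\}\approx p_1\sigma_1^2+p_2\sigma_2^2\,,\qquad
p_j=\frac{w_j}{1+w_j\kappa/\delta_j}\,.
\]
In words, overfitting replaces each weight $w_j$ by a smaller effective weight $p_j$.
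The derivative of the left side in $\lambda$ is $\|\htheta\|^2$, which in this example is the test error.

The general case reduces to this one. Freeze the component $\xi$ of $\theta$ in the plane of $\theta_1,\theta_2$.
The residuals of source $j$ are then Gaussian with variance $\|\xi-\theta_j\|^2+\sigma_j^2$, and they are independent of the covariates
in the other $d-2$ directions. For those directions they are pure noise. What is left is to minimize a quadratic polynomial in two variables.

\section{Theoretical results}

\subsection{Weighted ridge regression}\label{sec:Ridge}

Let $u_1:=(r,0)$ and $u_2:=(r_s\cos\gamma,r_s\sin\gamma)$. For $\xi\in\R^2$, $w\in[0,1]^2$ and $k\ge0$, put
\[
S_j(\xi):=\|\xi-u_j\|^2+\sigma_j^2\,,\qquad p_j(k):=\frac{w_j}{1+w_jk/\delta_j}\,,\qquad
\delta(w):=\sum_{j:\,w_j>0}\delta_j\,.
\]
Call a pair $(w,\lambda)\in[0,1]^2\times[0,\infty)$ \emph{admissible} if $\lambda>0$ or $\delta(w)>1$. For such a pair, consider the equation
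\begin{equation}\label{eq:Kappa}
\lambda k+k\,p_1(k)+k\,p_2(k)=1\,.
\end{equation}
Its left side vanishes at $k=0$, has positive derivative, and eventually exceeds $1$.
So there is a unique root $\kappa=\kappa(w,\lambda)>0$, which is smooth in $(w,\lambda)$ by the implicit function theorem.
Set $\pi_j:=\kappa p_j(\kappa)$ and $c_j:=\pi_j^2/\delta_j$. Since $\pi_j<\delta_j$ and $\pi_1+\pi_2\le1$, we have $c_1+c_2<1$.
For $w=(1-\alpha,\alpha)$, define $\xi^*\in\R^2$, $\omega^*\ge 0$ and $\Rtest$ by
\begin{equation}\label{eq:Explicit}
\xi^*:=\pi_1u_1+\pi_2u_2\,,\quad
(\omega^*)^2:=\frac{c_1S_1(\xi^*)+c_2S_2(\xi^*)}{1-c_1-c_2}\,,\quad
\Rtest(\alpha):=\|\xi^*-u_1\|^2+(\omega^*)^2\,.
\end{equation}
The function $\cuR(\xi,\omega;\alpha)$ of \cite{JMS} is recalled in Appendix~\ref{app:Aux}.

\begin{theorem}\label{thm:Main}
In the model of Section~\ref{sec:Model}, the following hold.
\begin{enumerate}
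\item[$(a)$] If $\lambda\ge0$ and $\delta(w)>1$, then $(\xi^*,\omega^*)$ is the unique minimizer of
$\cuR(\,\cdot\,;\alpha)$ over $\xi\in\R\times\R_{\ge0}$, $\omega\ge0$.
\item[$(b)$] Let $J=[0,1]$ if $\lambda>0$ or if $\delta_1,\delta_2>1$. Otherwise, assume $\delta_1+\delta_2>1$ and let
$J=[\eps_0,1-\eps_0]$ for any $\eps_0\in(0,1/2]$. Then every $\eps>0$ admits a constant $c>0$ such that, for all $n$,
\[
\P\Big(\sup_{\alpha\in J}\big|R(\htheta(\alpha))-\Rtest(\alpha)\big|>\eps\Big)\le 2e^{-cn}\,.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statement]
In \cite[Theorem 3]{JMS}, either $\delta_1+\delta_2>1$ and $\alpha\in[\eps_0,1-\eps_0]$, or $\delta_1,\delta_2>1$ and $\alpha\in[0,1]$.
In both cases $\delta(w)>1$, so parts $(a)$ and $(b)$ together give that theorem.
Our vector $\xi$ is the pair written $(\xi,\xi_\perp)$ there. Its first coordinate has to range over all of $\R$,
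because it can be negative at the optimum when $\gamma>\pi/2$. An extension to $\delta_1+\delta_2\le1$ is announced
in a footnote of \cite{JMS} but is not carried out there.
\end{remark}

\begin{remark}[Constants in the scaling law]
Take $\lambda=0$ and $D:=\|\theta_1-\theta_2\|^2$. Then $\pi_1+\pi_2=1$, and
\[
\Rtest(\alpha)=\pi_2^2D+\frac{c_1(\sigma_1^2+\pi_2^2D)+c_2(\sigma_2^2+\pi_1^2D)}{1-c_1-c_2}\,.
\]
For unweighted pooling, $\alpha=\delta_2/(\delta_1+\delta_2)$, we get $\pi_j=w_j$, and the formula agrees with \cite[Corollary 1]{DFSK}.
For general $\alpha$ and large $\delta_1,\delta_2$, expanding \eqref{eq:Kappa} gives
\[
\Rtest(\alpha)=\alpha^2D+\frac{(1-\alpha)^2}{\delta_1}\big[\sigma_1^2+3\alpha^2D\big]
+\frac{\alpha^2}{\delta_2}\big[\sigma_2^2+(1-\alpha)(1-3\alpha)D\big]+O(\delta_1^{-2}+\delta_2^{-2})\,.
\]
This identifies the coefficients left implicit in \cite[Remark 3.3]{JMS}.
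\end{remark}

\subsection{Gaussian sequence model}\label{sec:Seq}

The notation of this subsection is used only here and in Appendix~\ref{app:Seq}.
Let $\bar y$ be the average of $n$ samples from $\normal(\theta_*,\sigma^2I_d)$, and $\bar y^s$ the average of $m$ independent samples
from $\normal(\theta_*^s,\sigma_s^2I_d)$, where $\sigma,\sigma_s>0$ and $d\le\infty$. We work in the eigenbasis of a penalty matrix
$\Omega$ with eigenvalues $\omega_1\le\omega_2\le\cdots$. The weighted estimator is
$(I+\lambda\Omega)^{-1}((1-\alpha)\bar y+\alpha\bar y^s)$, and $R_{n,m}(\alpha,\lambda)$ denotes its mean squared distance from $\theta_*$. Put
\[
h:=\theta_*-\theta_*^s\,,\qquad s:=(1-\alpha)^2\frac{\sigma^2}{n}+\alpha^2\frac{\sigma_s^2}{m}\,,\qquad
\Delta_k:=\frac1{\omega_k}\Big|\sum_{l\le k}\omega_lh_l\theta_{*,l}\Big|\,.
\]
The quantity $\|h\|^2$ is denoted by $R^{\sf ex}_{\sf su}(\infty)$ in \cite{JMS}.

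\begin{theorem}\label{thm:Seq}
Let $\omega_k\asymp k^\mu$ with $\mu>1/2$, and let $0<\rho\ne\mu$. Write $\nu:=\mu\wedge\rho$ and $\beta:=2\nu/(1+2\nu)$.
The following hold with constants $C,C'>0$ independent of $n,m,\alpha$.
\begin{enumerate}
\item[$(a)$] Suppose $\sum_{l>k}\theta_{*,l}^2\le C_\theta k^{-2\rho}$ and $\Delta_k\le C_0k^{-2\nu}$ for all $k\ge1$.
Set $K:=\lceil s^{-1/(1+2\nu)}\rceil$ and $\lambda_*:=1/\omega_K$ (or $\lambda_*:=0$ if $K>d$). Then
$R_{n,m}(\alpha,\lambda_*)\le\alpha^2\|h\|^2+Cs^\beta$.
\item[$(b)$] Let $d=\infty$, $\theta_{*,k}=k^{-\rho-1/2}$ and $h=(a,0,0,\dots)$, where $a\in[0,1]$ is arbitrary if $\mu\ge2\rho$, and $a=0$ otherwise.
Then the hypotheses of $(a)$ hold, and $\inf_{\lambda\ge0}R_{n,m}(\alpha,\lambda)\ge\alpha^2\|h\|^2+C's^\beta$.
\end{enumerate}
\end{theorem}

\section{Discussion}

We close with two comments on the scope of the proof of Theorem~\ref{thm:Main}.
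\emph{First,} the number of sources plays no role. For any fixed number $q$ of sources and $\lambda>0$, one freezes $q$ coordinates
and lets the sums over $j$ have $q$ terms.
\emph{Second,} the simplification depends on the model. The square loss makes the partial minimum a quadratic form, and isotropic Gaussian
covariates make the residuals independent of the remaining columns. Gordon's inequality remains the appropriate tool for general convex
losses and penalties. As in \cite{JMS}, we have not tracked the dependence of $c$ on $\eps$.

\begin{thebibliography}{WCMM26}\small

\bibitem[DFSK24]{DFSK} E.~Dohmatob, Y.~Feng, A.~Subramonian, and J.~Kempe, \emph{Strong model collapse}, arXiv:2410.04840.

\bibitem[Gor85]{Gor} Y.~Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math. \textbf{50} (1985), 265--289.

\bibitem[HL23]{HL} H.~Hu and Y.~M.~Lu, \emph{Universality laws for high-dimensional learning with random features}, IEEE Trans. Inform. Theory \textbf{69} (2023).

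\bibitem[JMS24]{JMS} A.~Jain, A.~Montanari, and E.~Sasoglu, \emph{Scaling laws for learning with real and surrogate data}, arXiv:2402.04376.

\bibitem[MM21]{MM} L.~Miolane and A.~Montanari, \emph{The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning}, Ann. Statist. \textbf{49} (2021).

\bibitem[MP67]{MP} V.~A.~Marchenko and L.~A.~Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb. \textbf{1} (1967), 457--483.

\bibitem[MS22]{MS} A.~Montanari and B.~Saeed, \emph{Universality of empirical risk minimization}, arXiv:2202.08832.

\bibitem[SB95]{SB} J.~W.~Silverstein and Z.~D.~Bai, \emph{On the empirical distribution of eigenvalues of a class of large dimensional random matrices}, J. Multivariate Anal. \textbf{54} (1995), 175--192.

\bibitem[SC19]{SC} P.~Sur and E.~J.~Cand\`es, \emph{A modern maximum-likelihood theory for high-dimensional logistic regression}, Proc. Natl. Acad. Sci. USA \textbf{116} (2019).

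\bibitem[SGD+24]{SGDBS} Y.~Song, K.~Gu, N.~D\"ornemann, S.~Bhattacharya, and P.~Sur, \emph{Quantifying the effect of distribution shift on minimum norm interpolation}, arXiv:2406.13944, version of December 2026.

\bibitem[TAH18]{TAH} C.~Thrampoulidis, E.~Abbasi, and B.~Hassibi, \emph{Precise error analysis of regularized $M$-estimators in high dimensions}, IEEE Trans. Inform. Theory \textbf{64} (2018).

\bibitem[WCMM26]{WCMM} D.~Wu, L.~Chen, T.~Misiakiewicz, and M.~Mondelli, \emph{When do data mixtures improve scaling laws? Insights from high-dimensional regression}, arXiv:2609.38011.

\bibitem[YZW+25]{YZWRS} F.~Yang, H.~R.~Zhang, S.~Wu, C.~R\'e, and W.~J.~Su, \emph{Precise high-dimensional asymptotics for quantifying heterogeneous transfers}, J. Mach. Learn. Res. \textbf{26} (2025).

\end{thebibliography}

\appendix

\section{Weighted ridge regression: Proofs for Section \ref{sec:Ridge}}\label{app:Ridge}

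For an admissible pair $(w,\ell)$, with $\kappa=\kappa(w,\ell)$, define
\[
\Psi(\xi;w,\ell):=p_1(\kappa)S_1(\xi)+p_2(\kappa)S_2(\xi)\,.
\]
We show that, at fixed $\xi$, both the variational problem and the regression problem have optimal value $\Psi$,
the first exactly and the second in the limit. We then compare the two.

\subsection{The variational problem: Proof of Theorem \ref{thm:Main}(a)}\label{app:Aux}

For $\xi\in\R^2$ and $\omega\ge0$, write $T_j:=S_j(\xi)+\omega^2$. When $\delta(w)>1$, the function of \cite[Appendix E.1]{JMS} is
\begin{equation}\label{eq:Rdef}
\cuR(\xi,\omega;\alpha):=-\omega\bar\rho+\sum_j\Big(\rho_j\sqrt{\delta_jT_j}-\frac{\delta_j\rho_j^2}{2w_j}\Big)
+\frac\lambda2\big(\|\xi\|^2+\omega^2\big)\,,
\end{equation}
where
\begin{equation}\label{eq:Rho}
\rho_j=\frac{\sqrt{\delta_jT_j}}{\delta_j/w_j+\omega/\bar\rho}\,,\qquad \bar\rho=\sqrt{\rho_1^2+\rho_2^2}\,.
\end{equation}
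(In \cite{JMS}, the system \eqref{eq:Rho} is written as one equation for $\bar\rho$ and one for the ratio $\rho_2/\rho_1$.)
A source with $w_j=0$ has $\rho_j=0$ and is left out of the sum, and $\omega/\bar\rho$ is read as $0$ when $\omega=0$.

To simplify this definition, set, for any $w\in[0,1]^2$,
\[
f(k):=\sum_jp_j(k)T_j-\frac{\omega^2}{k}\,,\qquad \cuL(\xi,\omega;w):=\sup_{k>0}f(k)\,.
\]
Since $p_j'=-p_j^2/\delta_j$, we have
\begin{equation}\label{eq:Fprime}
k^2f'(k)=\omega^2-\sum_j\big(kp_j(k)\big)^2\,T_j/\delta_j\,.
\end{equation}
This is nonincreasing in $k$. Hence $k>0$ maximizes $f$ if and only if $f'(k)=0$.

\begin{lemma}\label{lem:Rewrite}
If $\delta(w)>1$, then $2\cuR(\xi,\omega;\alpha)=\cuL(\xi,\omega;w)+\lambda(\|\xi\|^2+\omega^2)$.
\end{lemma}
\begin{proof}
At $\omega=0$, both sides equal $\sum_jw_jT_j+\lambda\|\xi\|^2$. For $\omega>0$, substitute $k=\omega/\bar\rho$.
The system \eqref{eq:Rho} becomes $\rho_j=p_j(k)\sqrt{T_j/\delta_j}$ and $f'(k)=0$. It has exactly one solution, because
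\eqref{eq:Fprime} decreases strictly from $\omega^2$ to a limit that is at most $\omega^2(1-\delta(w))<0$.
Now use $2\omega\bar\rho=\omega^2/k+k\sum_j\rho_j^2$ and $k+\delta_j/w_j=\delta_j/p_j(k)$ in \eqref{eq:Rdef}:
\[
2\cuR-\lambda(\|\xi\|^2+\omega^2)=-\frac{\omega^2}{k}+\sum_j\big(2p_j(k)T_j-p_j(k)T_j\big)=f(k)=\cuL\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Scalar}
For every admissible $(w,\ell)$ and every $\xi\in\R^2$,
\[
\min_{\omega\ge0}\big\{\cuL(\xi,\omega;w)+\ell\omega^2\big\}=\Psi(\xi;w,\ell)\,.
\]
The minimum is attained only at $\omega^2=\sum_jc_jS_j(\xi)/(1-c_1-c_2)$, with $c_j$ evaluated at $(w,\ell)$.
\end{lemma}
\begin{proof}
Take $k=\kappa$ in the supremum. By \eqref{eq:Kappa},
\[
\cuL+\ell\omega^2\ \ge\ f(\kappa)+\ell\omega^2=\Psi+\omega^2\Big(\ell+p_1(\kappa)+p_2(\kappa)-\frac1\kappa\Big)=\Psi\,.
\]
Equality holds exactly when $f'(\kappa)=0$. By \eqref{eq:Fprime}, this means $\omega^2=\sum_jc_j(S_j(\xi)+\omega^2)$.
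\end{proof}

By the two lemmas, $\min_\omega2\cuR=\sum_jp_j(\kappa)S_j(\xi)+\lambda\|\xi\|^2$.
This polynomial has quadratic part $\|\xi\|^2/\kappa$ and linear part $-2\sum_jp_j(\kappa)\langle u_j,\xi\rangle$.
Its unique minimizer in $\R^2$ is therefore $\xi^*$, whose second coordinate $\pi_2r_s\sin\gamma$ is nonnegative.
Lemma~\ref{lem:Scalar} then gives $\omega=\omega^*$. This proves part $(a)$.\qed

\subsection{Regression on pure noise}

Write $Y\toe y$ if, for each $\eps>0$, there is $c>0$ such that $\P(|Y-y|>\eps)\le e^{-cd}$ for all large $d$.
This convergence is preserved by functions of finitely many variables that are continuous at the limit.

We need the following Chernoff bound. Let $g\sim\normal(0,I_q)$ be independent of a symmetric matrix $M$, with $q\le Cd$ and $\|M\|_{\rm op}\le C/d$. Then
\begin{equation}\label{eq:Chernoff}
\P\big(|g^\sT Mg-\Tr M|>\eps\big)\le2e^{-cd}\,,\qquad c=c(\eps,C)>0\,.
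\end{equation}
Indeed, condition on $M$ and diagonalize it. The inequality $\E e^{x(g_1^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2}$, valid for $|x|\le1/4$, gives
$\E e^{\pm ad(g^\sT Mg-\Tr M)}\le e^{2a^2C^3d}$ for $0<a\le1/(4C)$. Markov's inequality with small $a$ yields \eqref{eq:Chernoff}.

By rotation invariance we may assume that $\theta_j=(u_j,0)\in\R^2\times\R^{d-2}$. We split $\theta=(\xi,\eta)$ accordingly.

\begin{lemma}\label{lem:Random}
For fixed $w\in[0,1]^2$, $\ell>0$ and $\xi\in\R^2$,
\[
\hPsi(\xi;w,\ell):=\min_{\eta\in\R^{d-2}}\big\{\hL((\xi,\eta);w)+\ell\|\eta\|^2\big\}\ \toe\ \Psi(\xi;w,\ell)\,.
\]
Moreover, $\hPsi$ is a polynomial of degree at most two in $\xi$.
\end{lemma}
\begin{proof}
Number all the samples by $i\le n+m$. Let $j(i)$ be the source of sample $i$, let $Y_i$ be its response and
$(x_i,z_i)\in\R^2\times\R^{d-2}$ its covariate vector, and put $a_i:=w_{j(i)}/n_{j(i)}$.
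Let $A$ be the matrix with rows $\sqrt{a_i}\,z_i^\sT$, and define
\[
b_i:=\sqrt{a_i}\,\big(Y_i-\langle x_i,\xi\rangle\big)\,,\qquad G:=(\ell I+A^\sT A)^{-1}\,,\qquad H:=AGA^\sT\,.
\]
Then
\[
\hPsi=\min_\eta\big\{\|b-A\eta\|^2+\ell\|\eta\|^2\big\}=b^\sT(I-H)b\,.
\]
As $b$ is affine in $\xi$, the last assertion follows.
The $b_i$ are centered Gaussians with variances $a_iS_{j(i)}(\xi)=O(1/d)$. They are independent of each other and of $A$, since $Y_i$ does not involve $z_i$.
Because $0\preceq H\preceq I$, the bound \eqref{eq:Chernoff} gives
\begin{equation}\label{eq:Value}
\hPsi-\sum_ia_iS_{j(i)}(\xi)\,(1-H_{ii})\ \toe\ 0\,.
\end{equation}

It remains to find the leverage scores $H_{ii}$. Let $\hkappa:=\Tr G/d\in[0,1/\ell]$, and let $G_i$ be defined like $G$ with row $i$ of $A$ deleted.
By the Sherman--Morrison formula,
\[
1-H_{ii}=\frac1{1+a_i\,z_i^\sT G_iz_i}\,,
\]
and $G_i-G$ has rank at most one. Also $0\preceq G\preceq G_i\preceq I/\ell$, so $|\Tr G_i-\Tr G|\le1/\ell$.
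Since $z_i$ is independent of $G_i$, Eq.~\eqref{eq:Chernoff} and a union bound over the $O(d)$ samples give
$\max_i|z_i^\sT G_iz_i/d-\hkappa|\toe0$. As $dw_j/n_j\to w_j/\delta_j$, we conclude that
\begin{equation}\label{eq:Leverage}
\max_i\Big|1-H_{ii}-\frac1{1+w_{j(i)}\hkappa/\delta_{j(i)}}\Big|\ \toe\ 0\,.
\end{equation}
Insert this in the identity $\ell\,\Tr G+\Tr H=d-2$ and divide by $d$:
\[
\ell\hkappa+\hkappa\,p_1(\hkappa)+\hkappa\,p_2(\hkappa)\ \toe\ 1\,.
\]
As a function of $\hkappa$, the left side has slope at least $\ell$ and equals $1$ at $\kappa$. Hence $\hkappa\toe\kappa$,
and \eqref{eq:Value} and \eqref{eq:Leverage} give the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Main}(b)}

It is enough to prove that
\begin{equation}\label{eq:Goal}
\sup_{\alpha\in J}\big|R(\htheta(\alpha))-\Rtest(\alpha)\big|\ \toe\ 0\,.
\end{equation}
Indeed $n\asymp d$, and any bounded range of $n$ is covered by lowering $c$ until $2e^{-cn}\ge1$ on that range.

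\medskip
\noindent\emph{The case $\lambda>0$.} Add $t$ times the test error to each of the two problems. That is, for $w\in[0,1]^2$ and $|t|\le\lambda/2$, let
\begin{align*}
V(w,t)&:=\min_{\theta\in\R^d}\big\{\hL(\theta;w)+\lambda\|\theta\|^2+tR(\theta)\big\}\,,\\
v(w,t)&:=\min_{\xi\in\R^2,\ \omega\ge0}\big\{\cuL(\xi,\omega;w)+\lambda(\|\xi\|^2+\omega^2)+t(\|\xi-u_1\|^2+\omega^2)\big\}\,.
\end{align*}
By Lemma~\ref{lem:Scalar},
\begin{equation}\label{eq:Profile}
v(w,t)=\min_{\xi\in\R^2}\big\{\Psi(\xi;w,\lambda+t)+\lambda\|\xi\|^2+t\|\xi-u_1\|^2\big\}\,,
\end{equation}
and the minimum defining $v(w,0)$ is attained at $(\xi^*,\omega^*)$ when $w=(1-\alpha,\alpha)$.
Since $R(\theta)=\|\xi-u_1\|^2+\|\eta\|^2$, the same formula \eqref{eq:Profile} holds for $V$, with $\hPsi$ in place of $\Psi$.

The coefficients of a quadratic polynomial on $\R^2$ are linear combinations of its values at six fixed points.
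So, by Lemma~\ref{lem:Random}, the coefficients of $\hPsi$ converge to those of $\Psi$ in the sense of $\toe$.
The minimum of such a polynomial is a smooth function of its coefficients wherever the quadratic part is positive definite,
and in \eqref{eq:Profile} that part is $\|\xi\|^2/\kappa(w,\lambda+t)$. Therefore $v$ is smooth, and $V(w,t)\toe v(w,t)$ for each $(w,t)$.

For fixed $t$, this convergence is uniform in $w$. To see this, cut $[0,1]^2$ into finitely many squares on each of which $v(\cdot,t)$ varies by at most $\eps$.
The function $V$ is nondecreasing in $w_1$ and in $w_2$, so on each square it lies between its values at two corners.
Thus $\sup_w|V-v|$ exceeds the maximum of $|V-v|$ over the corners by at most $\eps$. It follows that, for fixed $t\in(0,\lambda/2]$,
\[
E_t:=\max_{t'\in\{-t,0,t\}}\ \sup_{w\in[0,1]^2}|V(w,t')-v(w,t')|\ \toe\ 0\,.
\]

Now take $w=(1-\alpha,\alpha)$ and evaluate the two perturbed objectives at $\htheta(\alpha)$ and $(\xi^*,\omega^*)$, respectively:
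\[
V(w,\pm t)\le V(w,0)\pm tR(\htheta(\alpha))\,,\qquad v(w,\mp t)\le v(w,0)\mp t\,\Rtest(\alpha)\,.
\]
Adding these inequalities, for each choice of sign, gives
\[
t\,\big|R(\htheta(\alpha))-\Rtest(\alpha)\big|\ \le\ 2v(w,0)-v(w,t)-v(w,-t)+2E_t\ \le\ Ct^2+2E_t\,,
\]
where $C$ bounds $|\partial_t^2v|$ on $[0,1]^2\times[-\lambda/2,\lambda/2]$.
Given $\eps$, fix $t$ with $Ct\le\eps/2$. The event $E_t>\eps t/4$ has exponentially small probability, which proves \eqref{eq:Goal} with $J=[0,1]$.

\medskip
\noindent\emph{The case $\lambda=0$.} This follows by continuity, using a standard bound whose proof we recall.
Let $X$ be an $N\times d$ standard Gaussian matrix with $\lim N/d>1$. For $\zeta\in(0,1)$, the unit sphere has a $\zeta$-net of at most $(3/\zeta)^d$ points.
A $1/2$-net and the upper chi-square tail give a constant $K$ with $\P(\|X\|_{\rm op}>K\sqrt N)\le e^{-N}$.
A $\zeta$-net and the lower tail bound $\P(\chi_N^2\le x^2N)\le(\sqrt e\,x)^N$ then give
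\[
\P\Big(\min_{\|z\|=1}\|Xz\|\le K\zeta\sqrt N\Big)\le e^{-N}+(3/\zeta)^d\,(2\sqrt e\,K\zeta)^N\,,
\]
which is exponentially small for small fixed $\zeta$.

Apply this to $X_1$ and $X_2$ separately if $\delta_1,\delta_2>1$. Otherwise, apply it to the two matrices stacked together and use $w_1,w_2\ge\eps_0$.
In either case there is $c_0>0$ such that, outside an event of exponentially small probability,
\[
\Sigma_\alpha:=\sum_j\frac{w_j}{n_j}X_j^\sT X_j\ \succeq\ c_0I\qquad\text{for all }\alpha\in J\,.
\]
Display the penalty as a subscript. The normal equations read $\Sigma_\alpha\htheta_0=(\Sigma_\alpha+\ell I)\htheta_\ell$, whence
\[
\|\htheta_0-\htheta_\ell\|\le\frac\ell{c_0}\|\htheta_\ell\|\le\frac\ell{c_0}\big(r+R(\htheta_\ell)^{1/2}\big)\,.
\]
Every $(\alpha,\ell)\in J\times[0,1]$ gives an admissible pair, so $\cuR_{{\rm test},\ell}(\alpha)$ is bounded and uniformly continuous on this compact set.
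Fix $\eps,\ell\in(0,1]$. By the last display and the case already proved, outside an event of exponentially small probability we have, for all $\alpha\in J$,
\[
\big|R(\htheta_0)-\cuR_{{\rm test},0}\big|\le C'\ell+\frac\eps2+\big|\cuR_{{\rm test},\ell}-\cuR_{{\rm test},0}\big|\,,
\]
with $C'$ independent of $\ell$. For $\ell$ small enough, the right side is at most $\eps$ throughout $J$. This proves \eqref{eq:Goal}.\qed

\section{Sequence model: Proofs for Section \ref{sec:Seq}}\label{app:Seq}

As in \cite{JMS}, we start from the bias-variance formula and split the sum where $x_k:=\lambda\omega_k$ crosses~$1$. The formula is
\begin{equation}\label{eq:SeqRisk}
R_{n,m}(\alpha,\lambda)=\sum_kb_k^2+s\sum_k\frac1{(1+x_k)^2}\,,\qquad b_k:=\frac{\alpha h_k+x_k\theta_{*,k}}{1+x_k}\,.
\end{equation}
Since $s\le\sigma^2+\sigma_s^2$, we have $K^{-2\nu}\asymp sK\asymp s^\beta$.

\medskip
\noindent\emph{Proof of claim $(a)$.} If $K>d$, the risk at $\lambda=0$ is $\alpha^2\|h\|^2+sd$, and we are done. Otherwise take $\lambda=1/\omega_K$.
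For $k\le K$, drop the denominator of $b_k$ and expand the square. For $k>K$, note that $b_k$ is a convex combination of $\alpha h_k$ and $\theta_{*,k}$,
so $b_k^2\le\alpha^2h_k^2+\theta_{*,k}^2$. Hence
\[
\sum_kb_k^2\le\alpha^2\|h\|^2+2\Delta_K+\sum_{k\le K}x_k^2\theta_{*,k}^2+C_\theta K^{-2\rho}\,.
\]
Summing over the blocks $(2^i,2^{i+1}]$ and using $\mu\ne\rho$, we get
\[
\sum_{k\le K}x_k^2\theta_{*,k}^2\lesssim K^{-2\mu}\Big(\theta_{*,1}^2+\sum_{i\ge0:\,2^i<K}2^{2i(\mu-\rho)}\Big)\lesssim K^{-2\nu}\,.
\]
Finally, $\sum_k(1+x_k)^{-2}\lesssim K+\sum_{k>K}(K/k)^{2\mu}\lesssim K$, because $\mu>1/2$.\qed

\medskip
\noindent\emph{Proof of claim $(b)$.} The tail condition on $\theta_*$ is clear, and $\Delta_k=a\omega_1/\omega_k\lesssim k^{-2\nu}$ by the choice of~$a$.
Since $b_1$ lies between $\alpha a$ and $1$, we have $b_1^2\ge\alpha^2\|h\|^2$.
If $\lambda\le1/\omega_K$, the second term of \eqref{eq:SeqRisk} is at least $sK/4\gtrsim s^\beta$.
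If $\lambda>1/\omega_K$, then $b_2^2\gtrsim K^{-2\mu}$ and $\sum_{k>K}b_k^2\ge\frac14\sum_{k>K}\theta_{*,k}^2\gtrsim K^{-2\rho}$.
Therefore $\sum_{k\ge2}b_k^2\gtrsim K^{-2\nu}\gtrsim s^\beta$.\qed

\begin{remark}
For $\mu<2\rho$, the choice $h=0$ in claim $(b)$ is forced. Suppose $h_l\ne0$, fix $\alpha>0$, and let $s\to0$.
Keeping the denominator of $b_l$ in the proof of $(a)$ lowers the upper bound by an amount of order $\lambda_*\asymp K^{-\mu}$.
This dominates $s^\beta\asymp K^{-2\nu}$, so the risk eventually falls below $\alpha^2\|h\|^2$.
\end{remark}

\end{document}
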